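# Bounds on the complexity of models that combine fixed basis functions with neural-network units

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Models made of $n$ arbitrary fixed basis functions and $m$ network units with adjustable, unrestricted weights are studied in $L_2([0,1]^d)$, for fixed $d\ge2$. On the unit ball in variation with respect to sigmoidal perceptrons, the best worst-case error with Heaviside units is shown to have the exact order $m^{-1/2}(n+m)^{-1/(2d)}$, for all $n\ge0$ and $m\ge1$. The same order holds for every non-decreasing sigmoidal activation when $m\le n^\gamma$ with fixed $\gamma<1-1/d$, and the threshold $1-1/d$ cannot be raised. For the logistic sigmoid, every $\gamma<1$ is admissible. Matching bounds are also obtained for ramp and trigonometric units. The lower bounds are converses of the Maurey–Jones–Barron theorem, applied to the error left by a linear model.

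**KEY WORDS:** fixed and variable bases; $n$-widths; variation norm; unrestricted weights; lower bounds.

## 1. INTRODUCTION

A non-linear model is often built by adding a few adjustable units to a large linear model. The linear part may consist of polynomials, splines, or the frozen units of a network trained earlier. Since linear coefficients are much easier to fit than inner weights, one would like to know how far fixed basis functions can replace adjustable ones.

Hlaváčková-Schindler and Sanguineti [1], following References [2, 3], compared the two extreme cases on the unit ball in variation with respect to perceptrons with an increasing sigmoidal activation. They showed that $\varepsilon^{-2}$ adjustable units suffice for an accuracy $\varepsilon$, and gave a lower bound of order $\varepsilon^{-2d/(d+2)}/\log(1/\varepsilon)$ on the dimension of a linear model.

Both estimates can be sharpened. Siegel and Xu [4] proved that the $n$-width of this ball has order $n^{-1/(2d)}$ (see also Reference [5]). Makovoz [6] obtained the rate $m^{-1/2-1/(2d)}$ for networks, and Reference [4] shows that this exponent is optimal for bounded output weights and activations of bounded variation. Lower bounds for unrestricted weights have been derived, with logarithmic losses, by counting sign patterns [7, 8]. For sums of arbitrary ridge functions, sharp bounds on Sobolev classes are given in References [9, 10].

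These results do not determine the error of a model that has both parts. The $n$-width gives no lower bound once a single unit is adjustable, and a lower bound that depends only on the total $n+m$ cannot exceed the order $(n+m)^{-1/2-1/(2d)}$.

This paper has three objectives. The first is to determine the error for Heaviside units: it is larger than the last quantity by a factor of order $\sqrt{1+n/m}$, for all $n$ and $m$. The second is to show that no activation function improves this order when $m\le n^\gamma$, $\gamma<1-1/d$, even if each unit may adapt its own activation. The third is to obtain explicit constants. For Heaviside, ramp and sine units, and for every $\beta\in(0,1)$, we prove that the error on the corresponding variation ball lies between

$$\frac{1-\beta}{2\sqrt m}\,d_{\lceil(1+\beta)n\rceil}\qquad\text{and}\qquad\frac1{\sqrt m}\,d_n$$

once $n/m$ is large enough. Here $d_n$ is the $n$-width of the ball. The threshold on $n/m$ depends on $d$, $\beta$ and the class, but the displayed constants do not depend on $d$.

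The proofs draw on several earlier ideas. Approximating the remainder of a linear method non-linearly is a device used by DeVore and Temlyakov [11], and Temlyakov [12] studied approximation by finite families of subspaces. We use the greedy selection of reduced-basis theory [13], and sparse sign vectors as in estimates of entropy numbers [14]. Measuring a non-linear model by its dimension and degree goes back to Vitushkin and Warren [15], and was applied to ridge functions by Maiorov [9]. To avoid logarithmic losses, we bound the degree precisely enough for its logarithm to cancel against the entropy of sparse vectors.

Section 2 defines the models and the hypothesis classes, and Section 3 gives the upper bound. Section 4 constructs coverings of networks with unrestricted weights. Section 5 contains the lower bounds, and Section 6 applies them to perceptrons. Section 7 lists what remains open.

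## 2. THE STRUCTURE OF MIXED MODELS

Throughout, $d\ge2$ and the ambient space is $L_2=L_2([0,1]^d)$. We write $\|f-A\|$ for the distance of $f$ from a set $A$, and $\delta(Y,A)=\sup_{f\in Y}\|f-A\|$. The $n$-width is $d_n(Y)=\inf_X\delta(Y,X)$, where $X$ ranges over subspaces of dimension at most $n$.

For $G\subset L_2$, let $\operatorname{span}_mG$ be the set of linear combinations of at most $m$ elements of $G$. A *mixed model* is a set $X+\operatorname{span}_mG$. The best worst-case error of such models on a hypothesis class $Y$ is

$$d_{n,m}(Y,G)=\inf_{\dim X\le n}\delta\bigl(Y,\;X+\operatorname{span}_mG\bigr).$$

Thus $X$ may depend on $Y$, whereas the $m$ units and all the coefficients may depend on the mapping to be modelled. The error is non-increasing in $n$ and $m$.

The perceptrons with activation $\psi$ form the set $P_d(\psi)=\{\psi(v\cdot x+b):v\in\mathbb R^d,\ b\in\mathbb R\}$. Let $\psi_0$ be the Heaviside function and $\psi_k(u)=u^k\psi_0(u)$, so that $\psi_1$ is the ramp. We put

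$$\Phi_k=P_d(\sin)\cup P_d(\psi_0)\cup\dots\cup P_d(\psi_k).$$

By $\mathrm{Rid}$ we denote the set of all ridge functions $g(v\cdot x)$, with $g$ Borel measurable, that belong to $L_2$.

For bounded $G$, the unit ball in $G$-variation is $B(G)=cl\operatorname{conv}(G\cup-G)$. It satisfies $\delta(B(G),X)=\delta(G,X)$ for every subspace $X$.

Let $\mathrm{Pol}_\lambda$ be the space of polynomials of total degree at most $\lambda$, and $\Pi_\lambda$ the orthogonal projection onto it. We call a closed, bounded, convex, symmetric set $Y$ *regular of order* $a>0$ if, for some $c,C>0$,

$$\delta(Y,\mathrm{Pol}_\lambda)\le C\lambda^{-a},\qquad d_n(Y)\ge cn^{-a/d}\qquad(\lambda,n\ge1).\tag{1}$$

Then $d_n(Y)\asymp n^{-a/d}$. Here and below, the constants $c$, $C$ and those implied by $\asymp$ are independent of $n$, $m$ and $X$. They may depend on $d$ and the other fixed data.

*Example 1 (Sigmoidal and ramp perceptrons)*

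Let $H_k=\{\psi_k(v\cdot x+b):|v|=1,\ |b|\le2\sqrt d\}$. Then $B(H_k)$ is regular of order $k+1/2$. Indeed, the bound $d_n\ge cn^{-(2k+1)/(2d)}$ is proved in Reference [4] on a Euclidean ball, and passes to the cube by restriction to the inscribed ball. The first bound in (1) follows from Jackson's theorem in one variable: the $k$th derivative of $\psi_k$ has $L_2$ modulus of continuity $O(\sqrt h)$, and $v\cdot x$ has density at most $\sqrt d$.

If $\sigma$ is a non-decreasing sigmoidal function, with limits $0$ and $1$, then $B(P_d(\sigma))=B(H_0)$ (cf. Reference [3]). This is because $\sigma(u)=\int\psi_0(u-t)\,d\sigma(t)$ outside a countable set, and $\psi_0(u)=\lim_{j\to\infty}\sigma(ju)$ for $u\ne0$.

*Example 2 (Classes defined by the Fourier transform)*

Let $S_a=\{(1+|v|)^{-a}\sin(v\cdot x+b):v\in\mathbb R^d,\ b\in\mathbb R\}$. Then $B(S_a)$ is regular of order $a$. Jackson's theorem again gives the first bound in (1). For the second, recall [2] that if $Y$ contains $N\ge n$ orthogonal functions of norm at least $w$, then

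$$d_n(Y)\ge w\sqrt{1-n/N}.\tag{2}$$

Apply this to the multiples in $S_a$ of the first $2n$ trigonometric basis functions.

## 3. UPPER BOUNDS ON THE COMPLEXITY OF MIXED MODELS

The Maurey–Jones–Barron theorem (see References [1, 2]) states that $\delta(B(G),\operatorname{span}_mG)\le m^{-1/2}\sup_{g\in G}\|g\|$. It has the following standard consequence.

*Proposition 1*

For every bounded $G$, every finite-dimensional subspace $X$ and every $m\ge1$,

$$\delta(B(G),X+\operatorname{span}_mG)\le\frac{\delta(G,X)}{\sqrt m}.$$

Hence $d_{n,m}(B(G),G)\le d_n(B(G))/\sqrt m$.

*Proof*

Let $Q$ be the orthogonal projection onto $X^\perp$. If $f\in B(G)$, then $Qf\in B(QG)$ and $\|f-(X+\operatorname{span}_mG)\|=\|Qf-\operatorname{span}_mQG\|$. Apply the theorem to $QG$. □

One might hope to do better by designing $X$ to cancel units with very large weights, leaving useful remainders. The next two sections limit the gain from any such design.

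## 4. COVERINGS OF NETWORKS WITH UNRESTRICTED WEIGHTS

Let $r,s,L$ be positive integers. A subset $A$ of a finite-dimensional Euclidean space $E$ has *type* $(r,s,L)$ if there are polynomial maps $u_1,\dots,u_r:\mathbb R^s\to E$ of degree at most $L$ such that

$$A\subseteq cl\bigcup_{\xi\in\mathbb R^s}\operatorname{span}\{u_1(\xi),\dots,u_r(\xi)\}.$$

Every linear image of $A$ has the same type. This will allow us to factor out an arbitrary subspace $X$.

*Proposition 2*

For $\lambda\ge1$, the set $\Pi_\lambda\mathrm{Rid}$ has type $(2^d(\lambda+1),\,d-1,\,\lambda)$, and $\Pi_\lambda\Phi_k$ has type $(2^d(k+3),\,d,\,d\lambda)$.

*Proof*

For a vertex $w\in\{0,1\}^d$, an integer $0\le j\le\lambda$ and $y\in\mathbb R^d$, define $\ell_{w,j}(y)\in\mathrm{Pol}_\lambda$ by

$$\langle\ell_{w,j}(y),p\rangle=(-1)^j\sum_{|\alpha|=j}y^\alpha\,\partial^\alpha p(w)\qquad(p\in\mathrm{Pol}_\lambda).$$

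It is a polynomial map of degree at most $j$ in $y$. Let $g$ be locally bounded, with successive primitives $g_1,g_2,\dots$. Suppose that all $v_i\ne0$, and put $y_i=1/v_i$. Repeated integration by parts in each variable gives

$$\Pi_\lambda[g(v\cdot x)]=\sum_w\frac{(-1)^{d-w_1-\dots-w_d}}{v_1\cdots v_d}\sum_{j=0}^\lambda g_{j+d}(v\cdot w)\,\ell_{w,j}(y).\tag{3}$$

Ridge functions with $g$ continuous, all $v_i\ne0$ and $v_1=1$ are dense in $\mathrm{Rid}$. The maps $\ell_{w,j}(1,y_2,\dots,y_d)$ therefore give the first claim.

A $\psi_k$-perceptron is a limit of multiples of functions $g(v\cdot x)$ with $v$ as above and $g(u)=\psi_k(\pm(u+b))$. For these we can take $g_j(u)=g(u)\,k!\,(u+b)^j/(k+j)!$. The inner sum in (3) is then a multiple of

$$(v_1\cdots v_d)^\lambda\sum_{j=0}^\lambda\frac{(v\cdot w+b)^j}{(k+j+d)!}\,\ell_{w,j}(y).$$

This is a polynomial map of degree at most $d\lambda$ in $(v_2,\dots,v_d,b)$. So each of $\psi_0,\dots,\psi_k$ requires $2^d$ maps.

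For $g(u)=\sin(u+b)$, take $g_j(u)=\sin(u+b-j\pi/2)$. The inner sum is a combination of $\sum_j\cos(j\pi/2)\ell_{w,j}(y)$ and $\sum_j\sin(j\pi/2)\ell_{w,j}(y)$. This requires $2^{d+1}$ maps of $y\in\mathbb R^d$, and vectors $v$ with a zero coordinate are covered by the closure. Joining the lists proves the second claim. □

We say that subspaces $W_1,\dots,W_K$ form an *$\eta$-cover* of a set $\mathcal C$ if $\min_j\|y-W_j\|\le\eta\|y\|$ for all $y\in\mathcal C$. To construct such covers we use three standard facts about an irreducible complex affine variety $Z$ of dimension $q$.

**(A)** A finite intersection of $Z$ with an affine subspace has at most $\deg Z$ points, with equality for a generic subspace of codimension $q$. Degrees multiply under Cartesian products. The closure of a linear image of $Z$ is an irreducible variety whose dimension and degree do not exceed those of $Z$ [16].

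**(B)** The closure $V(r,s,L)$ of $\{(c_i\xi^\alpha)_{i\le r,\,|\alpha|\le L}:c\in\mathbb C^r,\ \xi\in\mathbb C^s\}$ is the cone over a Segre–Veronese variety. It is irreducible, of dimension $r+s$ and degree $\binom{r+s-1}{s}L^s$ (see Reference [17]).

**(C)** For $z\in Z$ and $t>0$, the $2q$-dimensional volume of the part of $Z$ within distance $t$ of $z$, divided by $\pi^qt^{2q}/q!$, lies between $1$ and $\deg Z$ (Lelong's inequality and the volume bound by the degree; see Reference [18]).

Suppose that $0\in Z$ and $0<\eta\le1$. Applying (C) to disjoint balls of radius $\eta/2$ inside the ball of radius $1+\eta/2$, we see that a set of unit vectors in $Z$ with mutual distances greater than $\eta$ has cardinality at most

$$(3/\eta)^{2q}\deg Z.\tag{4}$$

The dimension of the ambient space does not enter this bound.

*Proposition 3*

Let $A$ have type $(r,s,L)$, and let $m\ge1$ and $0<\eta\le1$.

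(i) The set $\operatorname{span}_mA$ has an $\eta$-cover by at most $(mrL)^{ms}(3/\eta)^{2ms+2}$ subspaces of dimension at most $mr$.

(ii) If $L\ge2s\lceil m^{1/s}\rceil$, it has an $\eta$-cover by at most $(e\Delta/m)^m(3/\eta)^{2m(r+s)}$ subspaces of dimension at most one, where $\Delta=\binom{r+s-1}{s}L^s$.

*Proof*

(i) For $\Xi=(\xi_1,\dots,\xi_m)\in\mathbb R^{ms}$, let $W_\Xi$ be the span of the $mr$ vectors $u_i(\xi_j)$. Let $D$ be the largest dimension of these spaces; we may assume $D\ge1$. Choose $D$ of the vectors that are independent for some $\Xi$, and let $\omega(\Xi)$ be their exterior product. On the dense set where $\omega(\Xi)\ne0$, they span $W_\Xi$. Hence $\operatorname{span}_mA$ lies in the closure of the union of these particular spaces $W_\Xi$.

The map $\omega$ is polynomial of degree at most $mrL$. So the vectors $\omega(\Xi)/\|\omega(\Xi)\|$ lie in a linear image of $V(1,ms,mrL)$. By (A), (B) and (4), they contain an $\eta$-net of the stated cardinality.

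If two such unit vectors are within distance $\eta$, the product of the cosines of the principal angles between their subspaces is at least $1-\eta^2/2$. The sine of every principal angle is then at most $\eta$. Thus the net gives an $\eta$-cover of the union, and hence of its closure.

(ii) Let $V=V(r,s,L)$, let $\Sigma$ be the addition map on $V^m$, and let $Z$ be the closure of $\Sigma(V^m)$. We claim that

$$\dim Z=m(r+s),\qquad\deg Z\le\Delta^m/m!.\tag{5}$$

For the dimension we use Terracini's tangent-space argument. Differentiate the parametrization $(\sum_jc_{ji}\xi_j^\alpha)_{i,\alpha}$ at a point where all $c_{ji}=1$ and the $\xi_j$ are distinct points of $\{1,\dots,\lceil m^{1/s}\rceil\}^s$. A vector $(\dot c,\dot\xi)$ in the kernel satisfies

$$\sum_{j=1}^m\bigl[\dot c_{ji}\,p(\xi_j)+\dot\xi_j\cdot\nabla p(\xi_j)\bigr]=0$$

for all $i$ and all polynomials $p$ of degree at most $L$. By tensor-product Hermite interpolation and the assumption on $L$, the values and gradients of $p$ at the $\xi_j$ can be prescribed freely. The kernel is therefore zero, and $\dim Z=\dim V^m=m(r+s)$.

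The tuples with two equal entries form a subvariety of $V^m$ of smaller dimension. Consequently, outside a proper subvariety $Z'\subset Z$, every fibre of $\Sigma$ is finite and non-empty, and contains no such tuple. Being invariant under permutations, it has at least $m!$ points. A generic affine subspace of complementary dimension meets $Z$ in $\deg Z$ points and misses $Z'$. Its preimage under addition is an affine subspace that meets $V^m$ in a finite set of at least $m!\deg Z$ points. Now (A) gives (5).

The vector $\sum_ic_iu_i(\xi)$ is a linear function of $(c_i\xi^\alpha)$. Hence $\operatorname{span}_mA$ lies in the closure of a linear image of $Z$. Take the lines through a maximal $\eta$-separated set of unit vectors of $\operatorname{span}_mA$, and use (A), (4), (5) and $m!\ge(m/e)^m$. □

## 5. LOWER BOUNDS ON THE COMPLEXITY OF MIXED MODELS

In Reference [1], an orthogonal subset of the hypothesis class gives a lower bound on covering numbers, and hence on the $n$-width. We argue in the opposite direction. A lower bound on the width produces many elements that are nearly orthogonal after the linear part of the model has been removed. Below, $e_1,\dots,e_N$ is the standard basis of $\mathbb R^N$.

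*Proposition 4*

Let $Y$ be regular and $\beta,\eta\in(0,1)$. There are constants $c_1>0$, $C_1\ge1$ and $n_1$ with the following property. Let $n\ge n_1$, $\lambda=\lceil C_1n^{1/d}\rceil$ and $\dim X\le n$. Then there exist $N\ge c_1n$, elements $g_1,\dots,g_N\in Y$, a number $\tau\ge(1-\eta)d_{\lceil(1+\beta)n\rceil}(Y)$ and a linear map $T:L_2\to\mathbb R^N$ such that

$$\|T\|\le1,\qquad TX=\{0\},\qquad T=T\Pi_\lambda,\qquad\|Tg_i-\tau e_i\|\le\eta\tau\quad(1\le i\le N).$$

*Proof*

Put $n'=\lceil(1+\beta)n\rceil$. By (1), we can choose $C_1$ so that $\delta(Y,\mathrm{Pol}_\lambda)\le\eta d_{n'}(Y)$. Then $d_{n'}(\Pi_\lambda Y)\ge(1-\eta)d_{n'}(Y)$. For large $n$, (1) also gives a subspace $X'$ of dimension at most $\beta n/2$ with $\delta(Y,X')\le Cn^{-a/d}$.

Start with $U_0=\Pi_\lambda(X+X')$. For $1\le j\le\beta n/2$, choose $f_j\in Y$ maximizing $\|\Pi_\lambda f_j-U_{j-1}\|$, and call the maximum $\tau_j$. It is attained because $Y$ is weakly compact. Put $U_j=U_{j-1}+\mathbb R\,\Pi_\lambda f_j$, and let $\varphi_j$ be the normalized component of $\Pi_\lambda f_j$ orthogonal to $U_{j-1}$. Since $\dim U_{j-1}\le n'$,

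$$Cn^{-a/d}\ge\tau_1\ge\tau_2\ge\dots\ge(1-\eta)d_{n'}(Y).$$

So all the ratios $\tau_j/\tau_1$ exceed a constant $c>0$.

Fix $J$ with $c^{1/J}\ge1-\eta^2/2$, and form $J$ consecutive blocks of $N=\lfloor\beta n/(2J)\rfloor$ indices. In some block $j_0+1,\dots,j_0+N$, the ratio of the last $\tau_j$ to the first is at least $1-\eta^2/2$. Define

$$\tau=\tau_{j_0+1},\qquad g_i=f_{j_0+i},\qquad Tf=(\langle f,\varphi_{j_0+i}\rangle)_{i=1}^N.$$

The $\varphi_{j_0+i}$ are orthonormal, lie in $\mathrm{Pol}_\lambda$, and are orthogonal to $U_{j_0}$. This gives the first three properties of $T$, and also $\|Tg_i\|\le\|\Pi_\lambda g_i-U_{j_0}\|\le\tau$. Finally, $\langle Tg_i,e_i\rangle=\tau_{j_0+i}\ge(1-\eta^2/2)\tau$, whence $\|Tg_i-\tau e_i\|^2\le\eta^2\tau^2$. □

From now on, $z\in\{-1,0,1\}^N$ is a uniformly distributed vector with exactly $M$ non-zero entries.

*Proposition 5*

Let $0<\eta\le1/20$, and let $\mathcal C\subset\mathbb R^N$ have an $\eta$-cover by $K\ge1$ subspaces of dimension at most $D$. Suppose that

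$$K\,2^M\rho^{(1+\eta)M/2}\le\eta,\qquad\text{where}\quad\rho=\frac{32(D+M)}{\eta^2N}.\tag{6}$$

Then $\mathbb E\|z-\mathcal C\|\ge(2^{-1/2}-6\eta)\sqrt M$.

*Proof*

Condition (6) implies $\rho<1$, and so $M<N/2$. Let $P$ be the orthogonal projection onto one of the subspaces. Generate $z$ in $M$ steps, each choosing a new index $i$ and a sign. Call a step *good* if

$$\|P(z'\pm e_i)\|^2\le\|Pz'\|^2+\eta^2,$$

where $\pm e_i$ is the vector chosen and $z'$ is the sum of the vectors chosen in the earlier good steps. Otherwise call it *bad*. At all times $\|Pz'\|^2\le\eta^2M$.

In a bad step, either $P_{ii}>\eta^2/2$ or $|(Pz')_i|>\eta^2/4$. At most $(2D+16M)/\eta^2$ indices have one of these properties. Hence, given the past, a step is bad with probability at most $\rho$.

Put $q=(1+\eta)M/2$. The probability of at least $q$ bad steps is at most $2^M\rho^q$. If there are fewer, then $\|Pz\|\le\sqrt q+\eta\sqrt M$, because the vectors of the bad steps are orthonormal. By (6), with probability at least $1-\eta$ this inequality holds for all $K$ subspaces. In that event, $|\langle z,y\rangle|\le(\sqrt q+2\eta\sqrt M)\|y\|$ for every $y\in\mathcal C$. Therefore

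$$\mathbb E\|z-\mathcal C\|\ge(1-\eta)\Bigl[1-\bigl(\sqrt{(1+\eta)/2}+2\eta\bigr)^2\Bigr]^{1/2}\sqrt M\ge(2^{-1/2}-6\eta)\sqrt M.\qquad\square$$

We now combine the two propositions. With the data of Proposition 4, the function $f_z=M^{-1}\sum_iz_ig_i$ belongs to $Y$. Let $G$ be a set of units and $\mathcal C=\operatorname{span}_mTG$. This set is invariant under scaling, so every $h\in X+\operatorname{span}_mG$ satisfies

$$M\|f_z-h\|\ge\tau\|z-\mathcal C\|-\Bigl\|\sum_iz_i(Tg_i-\tau e_i)\Bigr\|.$$

As the signs are independent, the last norm has expectation at most $\eta\tau\sqrt M$. Thus, whenever $\mathcal C$ has a cover satisfying (6),

$$\delta(Y,X+\operatorname{span}_mG)\ge\frac{(2^{-1/2}-7\eta)(1-\eta)}{\sqrt M}\;d_{\lceil(1+\beta)n\rceil}(Y).\tag{7}$$

*Theorem 1 (Heaviside, ramp and sine units)*

Let $Y$ be regular, $k\ge0$ and $\beta\in(0,1)$. There is a constant $A$ such that, for all $m\ge1$ and $n\ge Am$,

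$$d_{n,m}(Y,\Phi_k)\ge\frac{1-\beta}{2\sqrt m}\;d_{\lceil(1+\beta)n\rceil}(Y).$$

*Proof*

Choose $\eta\le1/20$ so that the numerator in (7) is at least $(1-\beta)/\sqrt2$, and take $M=2m$. Since $T=T\Pi_\lambda$, the set $T\Phi_k$ has type $(2^d(k+3),d,d\lambda)$, where $\lambda\asymp n^{1/d}$. For large $A$, Proposition 3(ii) applies and gives

$$K\le(Cn/m)^m,\qquad D=1,\qquad\rho\le Cm/n.$$

The left-hand side of (6) is at most $[C(m/n)^\eta]^m$. This is at most $\eta$ if $A$ is large enough, and (7) gives the result. □

*Theorem 2 (Arbitrary activation functions)*

Let $Y$ be regular of order $a$.

(i) For every $0<\gamma<1-1/d$ there is $c>0$ such that $d_{n,m}(Y,\mathrm{Rid})\ge c\,m^{-1/2}n^{-a/d}$ whenever $1\le m\le n^\gamma$.

(ii) For every $\beta\in(0,1)$ there are $\gamma>0$ and $n_0$ such that, for $n\ge n_0$ and $1\le m\le n^\gamma$,

$$d_{n,m}(Y,\mathrm{Rid})\ge\frac{1-\beta}{2\sqrt{2m}}\;d_{\lceil(1+\beta)n\rceil}(Y).$$

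*Proof*

Choose $\eta$ as before, with $\beta=1/2$ in case (i). Take $M=2\kappa m$, where $\kappa$ is a fixed positive integer. Propositions 2 and 3(i) give

$$K\le(Cmn^{2/d})^{(d-1)m},\qquad D\le Cmn^{1/d},\qquad\rho\le Cmn^{1/d-1}.$$

For $m\le n^\gamma$, the left-hand side of (6) is therefore at most $(Cn^\theta)^m$, where

$$\theta=(d-1)(\gamma+2/d)-(1+\eta)\kappa(1-1/d-\gamma).$$

In case (i), $\theta<0$ for large $\kappa$. In case (ii), take $\kappa=2$. Then $\theta=-2\eta(1-1/d)$ at $\gamma=0$, so $\theta<0$ for small $\gamma$. In both cases (6), and hence (7), holds for all large $n$. The remaining values of $n$ in (i) follow by monotonicity. □

*Theorem 3 (Logistic and Gaussian units)*

Let $Y$ be regular of order $a$. Let $G$ consist either of the logistic perceptrons $1/(1+e^{-v\cdot x-b})$ or of the Euclidean Gaussian units $e^{-b^2|x-v|^2}$. For every $0<\gamma<1$ there is $c>0$ such that $d_{n,m}(Y,G)\ge c\,m^{-1/2}n^{-a/d}$ whenever $1\le m\le n^\gamma$.

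*Proof*

Let $\eta=1/20$. Apply Proposition 4 to the zero subspace, with $\beta=1/2$ and with $n$ replaced by a large fixed multiple of $n$. This gives $T$ and $g_1,\dots,g_N$ with $N\ge n/\eta^2$ and $\tau\ge cn^{-a/d}$.

Divide the cube into $\nu^d$ equal cells. For $t\in[0,1/\nu)^d$, let $I_tf$ be the step function with the value $f(t+\alpha/\nu)$ on the cell indexed by $\alpha\in\{0,\dots,\nu-1\}^d$. We use fixed Borel representatives of the functions involved. For uniformly distributed $t$,

$$\mathbb E_t\|I_tf\|^2=\|f\|^2.\tag{8}$$

Choose $\mu\asymp n^{1/d}$ with $\delta(Y,\mathrm{Pol}_\mu)\le\eta\tau$, and let $p_i=\Pi_\mu g_i$. The inequalities of Markov and Nikol'skii give $\|\nabla p_i\|_\infty\le C\mu^{d+2}$. So $\|I_tp_i-p_i\|\le\eta\tau$ for all $t$, for some $\nu$ bounded by a polynomial in $n$. Together with (8), this yields

$$\mathbb E_t\|I_tg_i-g_i\|^2\le(3\eta\tau)^2.\tag{9}$$

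As in Reference [7], the units become algebraic on a grid. At the points $t+\alpha/\nu$, a logistic unit has values $1/(1+\xi_0\xi^\alpha)$. A Gaussian unit has values proportional to $\xi_0^{\alpha\cdot\alpha}\xi^\alpha$. In both cases $(\xi_0,\xi)\in\mathbb R^{d+1}$. Clearing denominators shows that $I_tG$ has type $(1,d+1,d\nu^{d+1})$.

Now let $\dim X\le n$. Let $Q_t$ be the orthogonal projection of $\mathbb R^N$ onto $(TI_tX)^\perp$, and put $\mathcal C_t=\operatorname{span}_m(Q_tTI_tG)$. Then

$$\mathbb E_z\|z-Q_tz\|^2\le Mn/N\le\eta^2M.$$

By Proposition 3(i), $\mathcal C_t$ has an $\eta$-cover with $D=m$ and $K\le(2n)^{C_2m}$, where $C_2$ is a constant. Take $M=2\kappa m$, with an integer $\kappa>C_2/(1-\gamma)$. Since $\rho\le Cn^{\gamma-1}$, condition (6) holds for large $n$, uniformly in $t$.

For any choice of $h_z\in X+\operatorname{span}_mG$, applying the contraction $Q_tT$ gives

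$$M\|I_t(f_z-h_z)\|\ge\tau\|z-\mathcal C_t\|-\tau\|z-Q_tz\|-\Bigl\|\sum_iz_i(Tg_i-\tau e_i)\Bigr\|-\Bigl\|\sum_iz_i(I_tg_i-g_i)\Bigr\|.$$

Average over $z$ and then over $t$. By (8), (9) and Proposition 5,

$$\mathbb E_z\|f_z-h_z\|\ge(2^{-1/2}-11\eta)\,\tau/\sqrt M.$$

The constant is positive, which proves the claim for large $n$. Small $n$ follow by monotonicity. □

## 6. APPLICATION TO PERCEPTRON MODELS

The upper and lower bounds match for the variation balls of Section 2.

Table I. Cases in which $d_{n,m}(Y,G)\asymp m^{-1/2}(n+m)^{-a/d}$. Here $m\ge1$, $\gamma$ is fixed, and $\sigma$ is a non-decreasing sigmoidal function.

| Units $G$ | Class $Y$ | $a$ | Range |
|---|---|---|---|
| $P_d(\sigma)$, any $\sigma$ | $B(P_d(\sigma))$ | $1/2$ | $m\le n^\gamma$, $\gamma<1-1/d$ |
| $P_d(\sigma)$, logistic $\sigma$ | $B(P_d(\sigma))$ | $1/2$ | $m\le n^\gamma$, $\gamma<1$ |
| $P_d(\sigma)$, $\sigma$ with finitely many polynomial pieces | $B(P_d(\sigma))$ | $1/2$ | all $n\ge0$ |
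| $P_d(\psi_k)$, $k\ge0$ | $B(H_k)$ | $k+1/2$ | all $n\ge0$ |
| $P_d(\sin)$ | $B(S_a)$ | any $a>0$ | all $n\ge0$ |

*Corollary 1*

In every case listed in Table I, $d_{n,m}(Y,G)\asymp m^{-1/2}(n+m)^{-a/d}$.

*Proof*

Theorems 2 and 3 give the lower bounds in the first two rows. For the last two, apply Theorem 1 and $d_{n,m}\ge d_{n+\lceil A\rceil m,\,m}$. The third row follows in the same way, because each of its units is a combination of a bounded number of elements of some $\Phi_k$.

For $m\le n$, Proposition 1 gives all the upper bounds. For $m>n$, it suffices to obtain the order $m^{-1/2-a/d}$ without a linear part. For $B(H_k)$ this is proved in References [4, 6]. The case $k=0$ also covers the third row, since Heaviside units are limits of $\sigma$-perceptrons.

For the last row, every $p\in\mathrm{Pol}_\lambda$ is the limit, as $h\to0$, of

$$\operatorname{Re}\,p\Bigl(\frac{e^{ihx_1}-1}{ih},\dots,\frac{e^{ihx_d}-1}{ih}\Bigr),$$

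which is a combination of $\dim\mathrm{Pol}_\lambda$ sine units. Spend half of the units on $\mathrm{Pol}_\lambda$, with $\lambda\asymp m^{1/d}$, and apply Proposition 1 with the other half. □

For Heaviside perceptrons, Corollary 1 says that an accuracy $\varepsilon$ on the variation ball is attainable if $m^d(n+m)\ge C\varepsilon^{-2d}$, and only if

$$m^d(n+m)\ge c\,\varepsilon^{-2d}.$$

At a given accuracy, dividing the number of adjustable units by $t$ therefore multiplies the necessary total number of basis functions by a factor of order $t^d$. In particular, a mixed model attains the order of a fully adjustable network of the same size only if the fraction of its adjustable units stays bounded away from zero.

The next two examples show the limits of Theorems 1 and 2.

*Example 3 (The threshold $1-1/d$ cannot be raised)*

Maiorov and Pinkus [19] constructed an analytic, strictly increasing sigmoidal function $\sigma^*$ with the following property. Every sum of $r$ continuous ridge functions on a ball is a uniform limit of networks with $3r$ $\sigma^*$-perceptrons.

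Every element of $\mathrm{Pol}_\lambda$ is a sum of $\binom{\lambda+d-1}{d-1}$ ridge polynomials (see Reference [9]). So half of the $m$ units suffice to approximate any element of $\mathrm{Pol}_\lambda$ arbitrarily well, with $\lambda\asymp m^{1/(d-1)}$. By Proposition 1 and Example 1,

$$d_{n,m}\bigl(B(P_d(\sigma^*)),P_d(\sigma^*)\bigr)\le Cm^{-1/2-1/(2(d-1))}.$$

For $m=\lfloor n^\gamma\rfloor$ with $\gamma>1-1/d$, this is $o\bigl(m^{-1/2}(n+m)^{-1/(2d)}\bigr)$.

*Example 4 (The constant $1/2$ in Theorem 1 cannot be raised)*

Let $\chi_1,\chi_2,\dots$ be the real trigonometric orthonormal basis, ordered by the size of the frequency. Fix an integer $J\ge3$, and put $b_i=J^{-ja/d}$ for $J^{j-1}<i\le J^j$, $j\ge0$. As in Example 2, the class $Y=B(\{b_i\chi_i\})$ is regular.

Let $n=J^{j-1}$ and $X=\operatorname{span}\{\chi_1,\dots,\chi_n\}$. Removing the $m$ largest entries from a vector in the unit ball of $l_1$ leaves an $l_2$ norm of at most $1/(2\sqrt m)$ [20]. Together with (2), this gives

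$$d_{n,m}(Y,\Phi_k)\le\frac{J^{-ja/d}}{2\sqrt m}\le\frac{d_{2n}(Y)}{2\sqrt m\,\sqrt{1-2/J}}.$$

Since $j$ and $J$ are arbitrary, no constant larger than $1/2$ is valid for all regular classes.

## 7. CONCLUDING REMARKS

In the ranges of Table I with $m\le n$, the best error of a mixed model has the order of the product of the two quantities compared in Reference [1]: the $n$-width and the factor $m^{-1/2}$. A model of optimal order is obtained by choosing a good linear model first and fitting the units to its remainder. Neither a joint design of the two parts nor the use of arbitrarily large weights improves that order.

Some questions remain. We have not determined the exact order at the endpoint $m\asymp n^{1-1/d}$ for arbitrary activations. For the logistic sigmoid with $m\ge n^{1-o(1)}$, Theorem 3 and monotonicity determine only the exponent. The exact leading constant for the perceptron ball is also left open. Finally, the thresholds in Theorems 1 and 2 depend on $d$, so these theorems do not cover models whose size grows only polynomially with the number of inputs.

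## REFERENCES

1. Hlaváčková-Schindler K, Sanguineti M. Bounds on the complexity of neural-network models and comparison with linear methods. *International Journal of Adaptive Control and Signal Processing* 2003; **17**:179–194.
2. Barron AR. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory* 1993; **39**:930–945.
3. Kůrková V, Sanguineti M. Comparison of worst case errors in linear and neural network approximation. *IEEE Transactions on Information Theory* 2002; **48**:264–275.
4. Siegel JW, Xu J. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Foundations of Computational Mathematics* 2024; **24**:481–537.
5. Wu L, Long J. A spectral-based analysis of the separation between two-layer neural networks and linear methods. *Journal of Machine Learning Research* 2022; **23**. arXiv:2108.04964.
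6. Makovoz Y. Random approximants and neural networks. *Journal of Approximation Theory* 1996; **85**:98–109.
7. Maiorov VE, Meir R. On the near optimality of the stochastic approximation of smooth functions by neural networks. *Advances in Computational Mathematics* 2000; **13**:79–103.
8. Achour EM, Foucault A, Gerchinovitz S, Malgouyres F. A general approximation lower bound in $L^p$ norm, with applications to feed-forward neural networks. arXiv:2206.04360, 2022.
9. Maiorov VE. On best approximation by ridge functions. *Journal of Approximation Theory* 1999; **99**:68–94.
10. Geuchen P, Salanevich P, Schavemaker O, Voigtlaender F. On best approximation by multivariate ridge functions with applications to generalized translation networks. arXiv:2412.08453, 2024.
11. DeVore RA, Temlyakov VN. Nonlinear approximation by trigonometric sums. *Journal of Fourier Analysis and Applications* 1995; **2**:29–48.
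12. Temlyakov VN. Nonlinear Kolmogorov widths. *Mathematical Notes* 1998; **63**:785–795.
13. Binev P, Cohen A, Dahmen W, DeVore R, Petrova G, Wojtaszczyk P. Convergence rates for greedy algorithms in reduced basis methods. *SIAM Journal on Mathematical Analysis* 2011; **43**:1457–1472.
14. Schütt C. Entropy numbers of diagonal operators between symmetric Banach spaces. *Journal of Approximation Theory* 1984; **40**:121–128.
15. Warren HE. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society* 1968; **133**:167–178.
16. Heintz J. Definability and fast quantifier elimination in algebraically closed fields. *Theoretical Computer Science* 1983; **24**:239–277.
17. Harris J. *Algebraic Geometry: A First Course*. Springer: New York, 1992.
18. Chirka EM. *Complex Analytic Sets*. Kluwer: Dordrecht, 1989.
19. Maiorov V, Pinkus A. Lower bounds for approximation by MLP neural networks. *Neurocomputing* 1999; **25**:81–91.
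20. Kůrková V, Savický P, Hlaváčková K. Representations and rates of approximation of real-valued Boolean functions by neural networks. *Neural Networks* 1998; **11**:651–659.
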